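# When entanglement gives an exponential advantage in detecting a known feature of a bosonic signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entanglement with a quantum memory exponentially speeds up the learning of an $n$-mode random displacement channel when the query is revealed after the measurements. We determine when it helps if the question is fixed in advance. The task is to detect a known modulation of a thermal distribution of displacements whose mean photon number per mode exceeds a sufficiently large constant. For every bounded modulation of constant power and bounded bandwidth per mode, two-mode squeezing of order $\log n$ makes the number of samples independent of $n$. Without entanglement, the optimal number is $e^{H}$ up to a factor $e^{\epsilon n}$. Here $H$ is the minimum output min-entropy of the displacement channel defined by the modulation's power spectrum. The lower bound allows unlimited probe energy, adaptivity, concatenation, and joint measurement of stored outputs. For fringes in an analytic statistic with bounded Hessian, the power spectrum can be replaced by the distribution of the statistic's gradient. This gives a dichotomy for such statistics when they are translation invariant and of finite range. Either the statistic is a function of commuting quadratures, up to a linear term, and constantly many samples suffice, or entanglement gives an exponential advantage.

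---

Oh *et al.* [1] proved that two-mode squeezed vacuum states and Bell measurements (TMSV+BM) learn the characteristic function of a random displacement channel exponentially faster than entanglement-free schemes. The advantage has been observed experimentally [2] and extended to matched filtering [3]. The lower bound works by hiding a frequency from the learner until the measurements are over. If that frequency is announced beforehand, one squeezed quadrature suffices. Separations for a prescribed Fourier component therefore rest on other restrictions, such as limited probe energy [4,5].

An experimenter usually does know what to look for. Reference [1] leaves open how its result relates to metrology with few parameters, and Ref. [3] observes that known separations from all entanglement-free schemes occupy a small and rather artificial set of instances. In finite dimensions, special pairs of known channels are much easier to distinguish with an ancilla [6]. Such examples do not tell us which properties of a signal need entanglement, or by how much.

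We answer both questions for signals on a bright thermal background. The answer holds instance by instance and involves one standard quantity, a minimum output entropy. Some brightness is necessary, since grid states can read out displacements that stay inside one lattice cell [4].

Two earlier characterizations are related to ours. Kannan *et al.* [4] express the cost of a sensing task as an optimization over the response functions of the allowed protocols. Chen, Gong, and Ye [7] characterize single-copy estimation of Pauli observables by a discrete counterpart of the quantity $\Gamma$ below. For one use of a nearly completely depolarizing qubit channel, the analogue of our formula is essentially Parseval's identity. The bosonic problem is harder because the background is not flat and the probe may be far brighter than the signal.

*Problem Setup.—* We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and integrate against $d\alpha=d^{2n}\alpha/\pi^n$. The thermal density with $t$ photons per mode is $g_t(\alpha)=t^{-n}e^{-|\alpha|^2/t}$. Expectations of functions of $\alpha$ refer to $g_t$.

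A *feature* is a real function $h$ with $|h|\le1$ and $\mathbb Eh=0$. It defines the channels

$$\Lambda_\theta(\rho)=\int d\alpha\; g_t(\alpha)\,[1+\theta h(\alpha)]\,D(\alpha)\rho D(\alpha)^\dagger, \tag{1}$$

where $D$ is the displacement operator. The learner knows $t$, $h$, and $\theta\in(0,1]$. It must distinguish $\Lambda_\theta$ from $\Lambda_0$, succeeding with probability at least $2/3$ in each case.

The learner holds the $n$-mode sensor and an unlimited quantum memory. A scheme is *entanglement-free* if it starts in a state that is separable between sensor and memory, and every operation between channel uses preserves separability. The final measurement is arbitrary. This class contains the schemes of Ref. [1]. It also permits concatenation, intermediate measurements, and storage of every output. We write $N_{\rm EF}$ for the least number of channel uses such a scheme needs.

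Let $\hat v(\beta)=\int d\alpha\,v(\alpha)e^{\alpha^\dagger\beta-\beta^\dagger\alpha}$. The *power spectrum* of $h$ is the probability density

$$\mu_h(\beta)=\big|\widehat{\sqrt{g_t}\,h}(\beta)\big|^2\big/\,\mathbb Eh^2 .$$

We call $h$ *$K$-regular* if $\mathbb Eh^2\ge1/K$ and $\int e^{|\beta|^2/K}d\mu_h\le e^n$. The second condition is a soft form of the cutoff $|\beta|^2\le\kappa n$ in Ref. [1].

For a finite measure $\mu$ on $\mathbb C^n$, define

$$\Gamma(\mu)=\sup_{\|A\|=\|B\|=1}\int|\langle A|D(\beta)|B\rangle|^2\,d\mu(\beta),\qquad H(\mu)=-\log\Gamma(\mu). \tag{2}$$

If $\mu$ is a probability measure, $H(\mu)$ is the minimum output min-entropy of the channel that displaces by $\beta\sim\mu$.

*Schemes.—* With squeezing parameter $r$, TMSV+BM returns $\zeta=\alpha+\xi$, where $\xi\sim g_\nu$ is independent noise and $\nu=e^{-2r}$ [1]. The learner simply averages $h$ over slightly rescaled outcomes.

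**Theorem 1.** *Let $h$ be a nonzero feature with $\omega_h=\mathbb E|\nabla h|^2/(4\mathbb Eh^2)<\infty$. Then TMSV+BM solves the task with*

$$N=\big\lceil 24\,\theta^{-2}e^{2\nu\omega_h}/\mathbb Eh^2\big\rceil$$

*samples. If $h$ is $K$-regular and $t\ge1$, then $\omega_h\le3Kn$, so $r=\frac12\log n$ gives $N=O_K(\theta^{-2})$.*

Our entanglement-free scheme prepares a superposition of two states derived from near-optimizers of Eq. (2). It then measures an observable matched to the change that $h$ produces in the output. Every round uses the same probe and measurement (Sec. S2 B).

*Lower bound.—* Our main result shows that this scheme has the optimal exponent.

**Theorem 2.** *For every $K\ge1$ and $\epsilon>0$ there is a constant $C$ such that, for all $n,t\ge C$, every $K$-regular feature satisfies*

$$\theta^{-2}e^{H(\mu_h)-\epsilon n}\;\le\; N_{\rm EF}\;\le\;\theta^{-2}e^{H(\mu_h)+\epsilon n}.$$

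*The upper bound needs no adaptivity, concatenation, or quantum storage.*

For a single known frequency, $H/n$ tends to zero as $t$ grows, so the three-peak channels of Ref. [1] do need their hidden query. In the other direction, $\Gamma(\mu)$ is at most the supremum of the density of $\mu$. A regular feature whose spectrum is spread evenly over exponentially many phase-space cells is therefore exponentially hard.

*Proof sketch.* We simulate the whole protocol by classical experiments, which reduces the problem to an inequality for one channel use. We then write a thermal factor in Eq. (1) exactly as an integral of two Gaussian filters, one before the displacement and one after it. The output filter is absorbed by the background state. What remains is a Hilbert–Schmidt norm, which Parseval's identity expresses through the power spectrum. The input filter splits a probe of any energy into localized pieces, and a stability lemma bounds their total contribution by $e^{\epsilon n}\Gamma$. The details are in Sec. S3. ∎

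Natural features arise from a statistic of the signal, such as a correlation or a log-likelihood. Call $f:\mathbb R^{2n}\to\mathbb R$ *$K$-smooth* if $|\nabla f(0)|\le K\sqrt n$ and $f$ extends holomorphically to $\|{\rm Im}\,z\|_\infty<1/K$, with Hessian of operator norm at most $K$ there. Put

$$\Phi(\alpha)=\sqrt t\,f(\alpha/\sqrt t),\qquad h_\varphi=\tfrac12\big[\cos(\Phi-\varphi)-\mathbb E\cos(\Phi-\varphi)\big]. \tag{3}$$

The feature $h_\varphi$ is a fringe pattern in the distribution of the statistic. The scaling keeps its local frequency independent of $t$. Let $\mu_f$ be the law of $\frac12\nabla f(Z)$ for $Z\sim g_1$.

**Theorem 3.** *For every $K\ge1$ and $\epsilon>0$ there is a constant $C$ such that the following hold for all $n,t\ge C$ and all $K$-smooth $f$.*

1. *For every $\varphi$, the feature $h_\varphi$ has $N_{\rm EF}\ge\theta^{-2}e^{H(\mu_f)-\epsilon n}$.*
2. *If $|\mathbb Ee^{i\Phi}|^2\le e^{-H(\mu_f)-\epsilon n}$, then $N_{\rm EF}\le\theta^{-2}e^{H(\mu_f)+\epsilon n}$ for all but a fraction $e^{-\epsilon n/4}$ of the phases $\varphi$.*

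The condition in part 2 excludes degenerate cases, such as constant $f$. For a quadratic statistic $f(z)=z^{\mathsf T}Qz$ with $Q$ symmetric, the exponent is explicit:

$$H(\mu_f)=\sum_{j=1}^n\log(1+\lambda_j), \tag{4}$$

where $\pm i\lambda_j$ are the eigenvalues of $Q\Omega Q$ and $\Omega$ is the symplectic form.

For time series, we can say exactly when the exponent is extensive. Fix a real function $f_0$ of $d$ modes that extends holomorphically, with bounded Hessian, to a strip around $\mathbb R^{2d}$. Set

$$f(z)=\sum_{j\in\mathbb Z_n}f_0(z_j,\dots,z_{j+d-1}), \tag{5}$$

and assume that $f$ is nonconstant for large $n$.

**Theorem 4.** *For the statistic (5), take $t$ sufficiently large in terms of $f_0$, and let $n\to\infty$. For every $\varphi$, TMSV+BM with $r=\frac12\log n$ detects $h_\varphi$ with $O(\theta^{-2})$ samples. Exactly one of the following holds.*

1. *For all large $n$, $f$ is a linear function plus a function of mutually commuting quadratures. Then $N_{\rm EF}=O(\theta^{-2})$ for every $\varphi$.*
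2. *There is $c>0$, depending only on $f_0$, such that $N_{\rm EF}\ge\theta^{-2}e^{cn}$ for every $\varphi$.*

Write $z_j=x_j+iy_j$. The autocorrelation $\sum_j{\rm Re}\,z_j^*z_{j+1}$, the quadrature correlation $\sum_jx_jy_j$, the energy, and the log-likelihood $\sum_j\log(1+|z_j|^2)$ all fall in the second case. The statistic $\sum_j\cos(x_j+y_{j-1}+y_{j+1})$ falls in the first.

*Effect of noise.—* Suppose both arms have transmission $T_b$ before the channel and $T_a$ after it. By Ref. [1], the rescaled Bell outcome is still $\alpha+\xi$, now with

$$\nu=T_be^{-2r}+1-T_b+(1-T_a)/T_a .$$

Theorem 1 holds with this value of $\nu$. In the second case of Theorem 4 we have $\omega_h=O(n)$, so the ratio of sample complexities stays exponential whenever $\nu$ is below a positive constant. Fixed squeezing and a fixed small loss thus suffice, even against lossless entanglement-free schemes. In this regime both sample complexities may be exponential.

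*Discussion.—* The exponential advantage does not require a hidden query or many unknown parameters. It occurs for two fully known channels. Within the class (5), it occurs for every statistic that cannot be reduced to commuting quadratures, and processing a Bell outcome takes only $n$ evaluations of $f_0$.

We have not optimized the required brightness. We have also not treated non-thermal backgrounds, or probes entangled across several simultaneous channel uses. For the latter, we expect the additivity properties of $H$ to matter.

---

# Supplemental Material

## S1. Preliminary

We write $Y_w=D(w)YD(w)^\dagger$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. For vectors, $\|\beta\|_1$ is the $\ell^1$ norm on $\mathbb R^{2n}$. The symbol $o(1)$ refers to $t\to\infty$, uniformly in $n$. We may assume $\epsilon\le1$.

The twirling identity for trace-class $Y$, and its consequence for Hilbert–Schmidt $V$, are

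$$\int Y_w\,dw=({\rm Tr}\,Y)I,\qquad \int\|V_wA\|^2dw=\|V\|_2^2\|A\|^2. \tag{S1}$$

Let $\Lambda[v](X)=\int v(\alpha)X_\alpha\,d\alpha$. This map multiplies characteristic functions by $\hat v$, so

$$\big\|\Lambda[v](|B\rangle\langle A|)\big\|_2^2=\int|\hat v(\beta)|^2|\langle A|D(\beta)|B\rangle|^2d\beta. \tag{S2}$$

For $x\ge1/2$, let $T^{(x)}$ be the thermal state with characteristic function $e^{-x|\beta|^2}$. Then

$$\int T^{(x)}_wD(\alpha)T^{(y)}_w\,dw=g_{x+y}(\alpha)D(\alpha), \tag{S3}$$

$$\Lambda[g_{x+y}](X)=\int{\rm Tr}[XT_w^{(y)}]\,T_w^{(x)}dw,\qquad (T^{(x)})^2=(2x)^{-n}T^{(x/2+1/(8x))}. \tag{S4}$$

Equation (S3) is Eq. (S1) for $Y=T^{(x)}T^{(y)}_\alpha$. The identities (S4) follow by comparing characteristic functions and eigenvalues, respectively.

Let $R_a=e^{-a\hat n}$, where $\hat n$ is the total photon number. For real $a,b$ with $a+b>0$,

$$\|R_aD(w)R_b\|=e^{-\varkappa(a,b)|w|^2},\qquad \varkappa(a,b)=\frac{\sinh a\,\sinh b}{\sinh(a+b)}. \tag{S5}$$

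Indeed, coherent-state matrix elements give $R_aD(w)R_b=e^{-\varkappa|w|^2}D(w_1)R_{a+b}D(w_2)$, where $w_1+e^{-a-b}w_2=e^{-a}w$ and $e^{-a-b}w_1+w_2=e^{-b}w$.

For a complex function $u$, put $\Delta_u=\Lambda[g_tu]$ and $S_u=|\widehat{\sqrt{g_t}u}|^2$. Define the seminorm

$$\|u\|_+=\sup_{\psi,L}\frac{|{\rm Tr}\,L\Delta_u(\psi)|}{[{\rm Tr}\,L^\dagger L\,\Lambda_0(\psi)]^{1/2}},$$

where $\psi$ ranges over pure states and $L$ over bounded operators. Define $\|u\|_-$ in the same way with $L$ Hermitian. Taking $L=I$, and separately using Cauchy–Schwarz, gives

$$|\mathbb Eu|\le\|u\|_-\le\|u\|_+\le(\mathbb E|u|^2)^{1/2}.$$

Suppose $\|A\|,\|B\|\le1$ and that $\sigma$ dominates both $\Lambda_0(|A\rangle\langle A|)$ and $\Lambda_0(|B\rangle\langle B|)$. For every bounded $O$,

$$|{\rm Tr}\,O\Delta_u(|B\rangle\langle A|)|^2\le16\,\|u\|_-^2\,{\rm Tr}[(O^\dagger O+OO^\dagger)\sigma]. \tag{S6}$$

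To see this, split $O$ into its two Hermitian parts and polarize with the four vectors $B+i^jA$. Each has norm at most $2$ and background output at most $4\sigma$.

Finally, $\Gamma$ is monotone and convex. It is invariant under translations and linear symplectic maps, since these can be absorbed into $A$ and $B$. It also satisfies

$$\Gamma(\mu)\le\Big\|\int D(\sqrt2\beta)\,d\mu(\beta)\Big\|. \tag{S7}$$

This is the two-copy argument of Refs. [8,1]. One writes $|\langle A|D|B\rangle|^2=\langle A,B|D\otimes D^\dagger|B,A\rangle$ and applies a balanced beam splitter.

## S2. Analysis of the schemes

### A. Entanglement-assisted scheme

*Proof of Theorem 1.* Let $\varrho=\sqrt{t/(t+\nu)}\ge e^{-\nu/2t}$ and $V=h(\varrho\zeta)$. Under $\Lambda_0$, both $\alpha$ and $\varrho\zeta$ have law $g_t$, and their correlation coefficient is $\varrho$. In particular, $V$ has mean zero.

Let $h_k$ be the component of $h$ of Hermite degree $k$. Then $\sum_kk\,\mathbb Eh_k^2=\frac t2\mathbb E|\nabla h|^2=2t\omega_h\mathbb Eh^2$. By Jensen's inequality, the mean of $V$ under $\Lambda_\theta$ is

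$$\theta\sum_k\varrho^k\,\mathbb Eh_k^2\ge\theta e^{-\nu\omega_h}\,\mathbb Eh^2 .$$

The second moment of $V$ is at most $2\mathbb Eh^2$ under either channel. Threshold the sample mean at half the displayed lower bound. Chebyshev's inequality gives the stated $N$.

For $v=\sqrt{g_t}h$, we have $\sqrt{g_t}\nabla h=\nabla v+\alpha v/t$ and $\int|\nabla v|^2=4\int|\beta|^2S_h$. Regularity gives $\int|\beta|^2d\mu_h\le Kn$. Hence $\omega_h\le2Kn+Kn/(2t)$. ∎

### B. Entanglement-free scheme

Prepare a state and measure an observable that nearly attain $\|h\|_-$. Since $\Lambda_\theta(\psi)\le2\Lambda_0(\psi)$, the same Chebyshev argument gives

$$N_{\rm EF}=O(\theta^{-2}\|h\|_-^{-2}). \tag{S8}$$

Let $S_u^{K}$ be the restriction of $S_u$ to $|\beta|^2\le Kn$.

**Proposition 1.** *Suppose $|u|\le1$ and $\Gamma(S_u^K)\ge e^{-Kn}$. For $t\ge t_0(K,\epsilon)$,*

$$\|u\|_-^2\ge\tfrac1{64}e^{-\epsilon n}\,\Gamma(S_u^K).$$

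*Proof.* Put $v=\sqrt{g_t}u$. The constants $y,\lambda,a,\lambda'$ below are chosen in that order and depend only on $K$ and $\epsilon$.

*Step 1: localize the probe.* Let $F=(2y)^{n/2}T^{(y)}$, so that $\|F\|_2=1$. By Eq. (S3),

$$e^{-|\beta|^2/2y}D(\beta)=\int F_wD(\beta)F_w\,dw .$$

Write $F=R_\lambda F'$. Take matrix elements, apply Minkowski's inequality in $L^2(S_u)$, and use Eqs. (S1) and (S2). This gives

$$e^{-Kn/2y}\,\Gamma(S_u^K)^{1/2}\le\|F'\|_2^2\sup_{A,B}\big\|\Lambda[v](R_\lambda|B\rangle\langle A|R_\lambda)\big\|_2,$$

with $A,B$ unit vectors. For fixed $y$, $\|F'\|_2^{1/n}\to1$ as $\lambda\to0$. Taking $y$ large and then $\lambda>0$ small, we obtain $X=R_\lambda|B\rangle\langle A|R_\lambda$ with

$$\|\Lambda[v](X)\|_2^2\ge e^{-\epsilon n/4}\,\Gamma(S_u^K).$$

*Step 2: restore the thermal envelope.* Let $G=(1-e^{-a})^nR_a$, the thermal state with $\bar n=1/(e^a-1)$ photons per mode. Let $U=e^{c\hat n}$, where $e^c-1=1/(2t+\bar n)$. Then $c\le1/(2t)$ and

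$${\rm Tr}[UG_\alpha]=(1+\bar n/2t)^n e^{|\alpha|^2/2t}.$$

Equation (S1) gives $\int U_wD(\alpha)G_w\,dw={\rm Tr}[UG_\alpha]D(\alpha)$. For large $t$, the trace norm of $UG_\alpha$ is integrable against $g_t$, by the factorization below Eq. (S5). We may therefore integrate against $g_tu$ to obtain

$$\|\Lambda[v](X)\|_2\le t^{n/2}\int dw\,\big\|U\Delta_u\big(GD(w)^\dagger XD(w)\big)\big\|_2 .$$

Let $\mathcal B$ be the image of the unit ball under $R_{\lambda'}$. By Eq. (S5), the right side is at most

$$\left[\frac{1-e^{-a}}{\varkappa(a-\lambda',\lambda)+\varkappa(-\lambda',\lambda)}\right]^nt^{n/2}\sup_{A',B'\in\mathcal B}\big\|U\Delta_u(|B'\rangle\langle A'|)\big\|_2 .$$

The bracket tends to $1$ when $\lambda'\to0$ and then $a\to0$.

Let $\Pi_m$ project onto total photon number $m$. For suitable $a,\lambda'>0$, we have found $A',B'\in\mathcal B$ such that $Y=\Delta_u(|B'\rangle\langle A'|)$ and its blocks $Y_{mm'}=\Pi_mY\Pi_{m'}$ satisfy

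$$\sum_{m,m'}p_{mm'}\ge e^{-\epsilon n/2}\,\Gamma(S_u^K),\qquad p_{mm'}=t^ne^{m/t}\|Y_{mm'}\|_2^2. \tag{S9}$$

*Step 3: discard distant blocks.* We have $\varkappa(x,\lambda')=x+O(x^2)$. For $b\in\{0,t^{-3/4}\}$ and large $t$, Eq. (S5) and the triangle inequality give

$$\big\|e^{(3/(4t)+b)\hat n}\,Y\,e^{-b\hat n}\big\|_2\le\mathbb E\,e^{(3/(4t)+O(t^{-3/2}))|\alpha|^2}\le5^n .$$

Thus $\sum p_{mm'}e^{m/2t+2b(m-m')}\le(25t)^n$. Call $(m,m')$ *good* if $m\le t^{9/8}n$ and $m-m'\le t^{7/8}n$. The other pairs contribute at most $2(25t)^ne^{-t^{1/8}n/2}$. Since $\Gamma(S_u^K)\ge e^{-Kn}$, the good pairs carry at least half the sum (S9) for large $t$.

*Step 4: dominate the background.* For $\phi\in\mathcal B$, Eq. (S4) gives

$$\Lambda_0(|\phi\rangle\langle\phi|)=\iint|\langle w|\phi\rangle|^2\,g_{t-1}(x-w)\,|x\rangle\langle x|\,dw\,dx,$$

where $|w\rangle$ and $|x\rangle$ are coherent states. Completing the square shows that

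$$g_{t-1}(x-w)\le e^{o(1)n}e^{|w|^2/\sqrt t}g_{t-1+\sqrt t}(x).$$

Also, $\int|\langle w|\phi\rangle|^2e^{|w|^2/\sqrt t}dw=\langle\phi|(1-t^{-1/2})^{-\hat n-n}|\phi\rangle\le e^{o(1)n}$. Therefore

$$\Lambda_0(|\phi\rangle\langle\phi|)\le\sigma=\sum_m\sigma_m\Pi_m,\qquad\sigma_m=e^{o(1)n}\,t^{-n}e^{-m/(t+\sqrt t)}.$$

On good pairs, $\sigma_m+\sigma_{m'}\le2e^{o(1)n}t^{-n}e^{-m/t}$. Set $O=\sum_{\rm good}Y_{mm'}^\dagger/(\sigma_m+\sigma_{m'})$, which is bounded. Then

$${\rm Tr}\,OY={\rm Tr}[(O^\dagger O+OO^\dagger)\sigma]=\sum_{\rm good}\frac{\|Y_{mm'}\|_2^2}{\sigma_m+\sigma_{m'}}\ge\tfrac14e^{-\epsilon n}\,\Gamma(S_u^K).$$

Equation (S6) completes the proof. ∎

## S3. Limits on entanglement-free schemes

### A. Reduction to one channel use

The next lemma uses Matsumoto's reverse test [9], in the manner of the channel chain rules of Ref. [10].

**Lemma 1.** *Every feature satisfies $N_{\rm EF}\ge\frac13\theta^{-2}\|h\|_+^{-2}$.*

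*Proof.* Fix a sensor state $\rho$ and put $\sigma=\Lambda_0(\rho)$. Since $-\sigma\le\Delta_h(\rho)\le\sigma$, we can write $\Delta_h(\rho)=\sigma^{1/2}X\sigma^{1/2}$, with $X$ a Hermitian contraction on the support of $\sigma$. Moreover, ${\rm Tr}\,\sigma X=\mathbb Eh=0$.

By Cauchy–Schwarz, the inequality defining $\|h\|_+$ also holds for mixed states. It reads

$$|{\rm Tr}[(L\sigma^{1/2})(X\sigma^{1/2})]|\le\|h\|_+\|L\sigma^{1/2}\|_2 .$$

Letting $L\sigma^{1/2}$ approach $\sigma^{1/2}X$ in Hilbert–Schmidt norm gives ${\rm Tr}\,\sigma X^2\le\|h\|_+^2$.

Divide the spectrum of $X$ into short intervals with projectors $P_i$. Define $p_i={\rm Tr}\,\sigma P_i$, $x_i={\rm Tr}[\sigma XP_i]/p_i$, and $\tau_i=\sigma^{1/2}P_i\sigma^{1/2}/p_i$, omitting terms with $p_i=0$. Up to an arbitrarily small trace-norm error,

$$\Lambda_0(\rho)=\sum_ip_i\tau_i,\qquad\Lambda_\theta(\rho)=\sum_ip_i(1+\theta x_i)\tau_i, \tag{S10}$$

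where $\sum p_ix_i=0$ and $\sum p_ix_i^2\le\|h\|_+^2$.

Let $\mathcal C(b)$ be the trace-norm closure of the pairs $(\sum_ip_i\tau_i,\sum_iq_i\tau_i)$, where now the $\tau_i$ are separable sensor–memory states and $p,q$ are finite probability vectors with $\sum q_i^2/p_i\le b$. The learner's states under the two hypotheses initially form a pair in $\mathcal C(1)$. Operations between channel uses preserve $\mathcal C(b)$.

Before a channel use, approximate each $\tau_i$ by a finite mixture of product states and apply Eq. (S10) to each sensor factor. This shows that one use multiplies $b$ by at most $1+\theta^2\|h\|_+^2$. Continuous classical records are covered by approximating operator-valued densities with simple functions.

By data processing, the two final outcome distributions have $\chi^2$ divergence at most $(1+\theta^2\|h\|_+^2)^N-1$. Success requires total variation distance at least $1/3$, hence $\chi^2\ge4/9$. The claim follows from $\log(13/9)>1/3$. ∎

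### B. A stability lemma

For $G=T^{(s)}$, define

$$J(\mu)=\sup_A\int dw\;\sup_B\int|\langle A|D(\beta)G_w^{1/2}|B\rangle|^2d\mu(\beta),$$

with $A,B$ unit vectors. This quantity is invariant under translations of $\mu$. By Eq. (S1), it is at most the total mass of $\mu$. Inserting $I=\int G_w\,dw$ in Eq. (2) and applying the Minkowski and Cauchy–Schwarz inequalities gives $\Gamma(\mu)\le J(\mu)$.

**Lemma 2.** *For every $K$ and $\epsilon$ there are $s$ and $M$, independent of $n$, with the following property. Let $\pi$ be a finite measure on pairs $(\beta,\beta')$, with marginals $\mu$ and $\mu'$. If*

$$\Gamma(\mu)\ge e^{-Kn},\qquad\int e^{\|\beta\|_1}d\pi\le e^{Kn},\qquad\int e^{M\|\beta-\beta'\|_1}d\pi\le e^{Kn},$$

*then $\Gamma(\mu)\le J(\mu)\le e^{\epsilon n}\Gamma(\mu')$.*

*Proof.* Fix a small $\eta>0$ and let $\delta=\eta/4$. For one mode, consider the Hilbert–Schmidt-valued function

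$$V(x,y)=G^{1/2}_{x/\delta}\,D(y/s),\qquad(x,y)\in\mathbb R^4 .$$

The characteristic function of $G^{1/2}$ is a Gaussian of unit $L^2$ norm and width $\Theta(s^{-1/2})$. The variable $x$ multiplies it by a plane wave of frequency $O(|x|/\delta)$. The variable $y$ translates it by $y/s$ and multiplies it by a plane wave of frequency $O(|y|/s)$. Differentiating, we find that every derivative of $V$ of order one to three has Hilbert–Schmidt norm at most $C_\delta s^{-1/2}(1+|x|+|y|)^3$.

Let $W(x,y)$ be the product of the hyperbolic secants of the four coordinates. Its Fourier transform is positive and $W(0)=1$. The function $W\cdot(V-V(0))$ has Sobolev $H^3$ norm $O_\delta(s^{-1/2})$. On $\mathbb R^4$, this norm bounds the $L^1$ norm of the Fourier transform, by Cauchy–Schwarz and Plancherel. Hence, for large $s$,

$$W(x,y)V(x,y)=\int e^{ik\cdot(x,y)}V^k\,d^4k,\qquad\Big(\int\|V^k\|_2\,d^4k\Big)^2\le1+\eta .$$

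Take the tensor product of this expansion over the $n$ modes.

Up to a phase, $D(\beta)G_w^{1/2}$ equals $[V(\delta\beta,s(\beta-\beta'))]_wD(\beta')$. At these arguments, $W^2\ge e^{-\Xi}$ with $\Xi=2\delta\|\beta\|_1+2s\|\beta-\beta'\|_1$. Therefore

$$e^{-\Xi/2}|\langle A|D(\beta)G_w^{1/2}|B\rangle|\le\int|\langle A|(V^k)_wD(\beta')|B\rangle|\,d^{4n}k .$$

The $L^2(\pi)$ norm of the right side is at most $\Gamma(\mu')^{1/2}\int\|(V^k)_w^\dagger A\|\,d^{4n}k$, for every $B$. Take the $L^2(dw)$ norm and use Eq. (S1). With $J$ applied to first marginals, this gives

$$J(e^{-\Xi}\pi)\le(1+\eta)^n\,\Gamma(\mu').$$

Set $M=4s/\eta$. By Cauchy–Schwarz, $\int e^{\Xi/\eta}d\pi\le e^{Kn}$. Hölder's inequality, first in $\pi$ and then in $w$, gives

$$J(\mu)\le J(e^{-\Xi}\pi)^{1-\eta}J(e^{\Xi/\eta}\pi)^{\eta}\le[(1+\eta)^n\Gamma(\mu')]^{1-\eta}e^{\eta Kn}.$$

Since $J(\mu)\ge e^{-Kn}$, it follows that $J(\mu)\le(1+\eta)^ne^{2\eta Kn/(1-\eta)}\Gamma(\mu')$. A sufficiently small $\eta$ proves the lemma. ∎

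### C. The bound for one use

**Proposition 2.** *Suppose $|u|\le1$, $\Gamma(S_u)\ge e^{-Kn}$, and $\int e^{\|\beta\|_1}S_u\le e^{Kn}$. For $t\ge t_0(K,\epsilon)$,*

$$\|u\|_+^2\le e^{\epsilon n}\,\Gamma(S_u).$$

*Proof.* Lemma 2 with $\beta'=\beta$ provides an $s$ such that $J(S_u)\le e^{\epsilon n/2}\Gamma(S_u)$. Let $x$ be the larger solution of $x/2+1/(8x)+s=t$. Put $t_1=(x+s)/2<t$ and $v=\sqrt{g_t}u$.

Since $\sqrt{g_{t_1}}=(4t_1)^{n/2}g_{x+s}$, Eq. (S3) gives, for $\psi=|A\rangle\langle A|$,

$$\Lambda[\sqrt{g_{t_1}}v](\psi)=(4t_1)^{n/2}\int T_w^{(x)}\,\Lambda[v](G_w\psi)\,dw .$$

Let $P(w)=\langle A|G_w|A\rangle$. Apply Eq. (S2), and use the unit vector $G_w^{1/2}A/\sqrt{P(w)}$ as $B$ in the definition of $J$. This yields

$$\int\frac{\|\Lambda[v](G_w\psi)\|_2^2}{P(w)}\,dw\le J(S_u).$$

By Eq. (S4) and the choice of $x$,

$$\int P(w)\,\|LT_w^{(x)}\|_2^2\,dw=(2x)^{-n}\,{\rm Tr}\,L^\dagger L\Lambda_0(\psi).$$

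Normalize $L$ so that the last trace equals one. Cauchy–Schwarz now gives

$$\big|{\rm Tr}\,L\Lambda[\sqrt{g_{t_1}}v](\psi)\big|^2\le(1+s/x)^nJ(S_u). \tag{S11}$$

It remains to correct the small difference between $t_1$ and $t$. Set $u_z=ue^{z|\alpha|^2/t}$ and $E(z)={\rm Tr}\,L\Delta_{u_z}(\psi)$. The function $E$ is holomorphic for ${\rm Re}\,z<1$. Let $\delta=(t/t_1-1)/2=o(1)$.

At $z=-\delta$ we have $g_tu_z=(t_1/t)^{n/2}\sqrt{g_{t_1}}v$, so $|E(z)|^2$ obeys the bound (S11). The same bound holds for all real $z<-\delta$. Indeed, the extra Gaussian factor is an average of plane waves, and a plane wave only translates $S_u$, which leaves $J$ unchanged. For ${\rm Re}\,z\le1/4$, we also have $|E(z)|^2\le\mathbb E|u_z|^2\le2^n$.

Consider the disc $|z+\delta|<1/4$, slit along the real ray $z\le-\delta$. The harmonic measure of the outer circle, seen from $0$, is $\omega=\frac4\pi\arctan(2\sqrt\delta)=o(1)$. Since $\log|E|$ is subharmonic, the two boundary estimates give

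$$|E(0)|^2\le[(1+s/x)^nJ(S_u)]^{1-\omega}\,2^{\omega n}\le e^{o(1)n}J(S_u).$$

The last step uses $J(S_u)\ge e^{-Kn}$. Taking the supremum over $\psi$ and $L$ proves the claim. ∎

*Proof of Theorem 2.* Choosing $A$ and $B$ to be the vacuum and using Jensen's inequality gives $\Gamma(\mu_h)\ge e^{-Kn}$. The mass of $\mu_h$ outside $|\beta|^2\le K'n$ is at most $e^{n-K'n/K}$. For a suitable $K'$ depending only on $K$, we therefore have $\Gamma(S_h^{K'})\ge\Gamma(S_h)/2\ge e^{-K'n}$.

The inequality $\|\beta\|_1\le|\beta|^2/K+Kn/2$ supplies the moment condition of Proposition 2. Finally, $\Gamma(\mu_h)/K\le\Gamma(S_h)\le\Gamma(\mu_h)$. Apply both propositions with $\epsilon/2$, followed by Lemma 1 and Eq. (S8). The constant factors are absorbed for large $n$. ∎

## S4. Smooth statistics

### A. Proof of Theorem 3

Let $u=e^{i\Phi}$ and $\gamma=\frac12\nabla f(Z)$. The ordinary wave vector associated with $\beta$ is $2i\beta$. Multiplication by $i$ preserves $\Gamma$ and both vector norms, so in this section we take $\beta$ to be half the wave vector. We first couple $\beta\sim S_u$ closely to $\gamma$.

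Put $\ell=\sqrt t$ and $q=t/(t-\ell)$. Draw $y\sim g_{t-\ell}$ and set $Z=y/\sqrt{t-\ell}$. Given $y$, draw $\beta'$ from $|\hat v_y|^2$, where $v_y(\alpha)=\sqrt{g_\ell(\alpha-y)}\,u(\alpha)$. We have

$$g_{t-\ell}(y)\,g_\ell(\alpha-y)=g_t(\alpha)\,q^{2n}g_{q\ell}(\alpha-qy).$$

Plancherel's theorem in $y$ then shows that $\beta'$ has law $S_u*g_{1/(4q\ell)}$. We can therefore extend the coupling by a variable $\beta\sim S_u$ with $\beta'-\beta\sim g_{1/(4q\ell)}$.

Let $\gamma_y=\frac12\nabla\Phi(y)$. The Hessian of $\Phi$ is bounded by $K/\sqrt t$ in a strip of half-width $\sqrt t/K$. Fix $M$, and let $b$ be real with $\|b\|_\infty\le M$. For large $t$, shifting the contour and applying Plancherel gives $\mathbb E[e^{4b\cdot\beta'}|y]=\int|v_y(\alpha-ib)|^2d\alpha$. The Gaussian decay of $v_y$ justifies the shift. Taylor's formula then yields, uniformly in $y$,

$$\mathbb E\big[e^{4b\cdot(\beta'-\gamma_y)}\big|y\big]\le e^{(1+K)|b|^2/\sqrt t}\;\mathbb E_{\xi\sim g_\ell}\,e^{2K|b||\xi|/\sqrt t}\le e^{o(1)n}.$$

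Summing over the $4^n$ vectors $b\in\{\pm M\}^{2n}$ gives $\mathbb Ee^{4M\|\beta'-\gamma_y\|_1}\le5^n$ for large $t$. The same bound holds for $\beta-\beta'$, which is Gaussian with variance $o(1)$. It also holds for $\gamma_y-\gamma$, whose length is at most $K|Z|/\sqrt t$. By Hölder's inequality, for every fixed $M$ and large $t$,

$$\mathbb E\,e^{M\|\beta-\gamma\|_1}\le5^n. \tag{S12}$$

Applying Plancherel to $\nabla v_y-2i\gamma_yv_y$ also gives

$$\mathbb E\big[|\beta'-\gamma_y|^2\,\big|\,y\big]\le(1+K^2)n/(4\sqrt t). \tag{S13}$$

Below, $K_1$ and $K_2$ depend only on $K$. Since $|\gamma|\le K(\sqrt n+|Z|)/2$, the vacuum gives $\Gamma(\mu_f)\ge e^{-K_1n}$. This growth bound and Eq. (S12) also give $\mathbb Ee^{\|\gamma\|_1},\mathbb Ee^{\|\beta\|_1}\le e^{K_1n}$.

By Eq. (S13), the event $|\beta'-\gamma_y|^2\le n$ has probability at least $1/2$ given any $Z$. On this event, $|\beta|^2>K_2n$ forces $Z$ or $\beta-\beta'$ to be large. For large $K_2$, Gaussian tails bound the probability of this by $e^{-K_1n}/4$. Hence the law of $\gamma$, restricted to the event $|\beta|^2\le K_2n$, has $\Gamma\ge\Gamma(\mu_f)/4$.

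Apply Lemma 2 to the pair $(\gamma,\beta)$ on that event. This gives the first inequality below, which then lets us apply the lemma to the unrestricted pair $(\beta,\gamma)$. For any fixed $\epsilon'>0$ and large $t$,

$$\tfrac14e^{-\epsilon'n}\,\Gamma(\mu_f)\le\Gamma(S_u^{K_2})\le\Gamma(S_u)\le e^{\epsilon'n}\,\Gamma(\mu_f).$$

Propositions 1 and 2 now give, for large $n$ and $t$,

$$e^{-H(\mu_f)-\epsilon n/4}\le\|u\|_-^2\le\|u\|_+^2\le e^{-H(\mu_f)+\epsilon n/4}.$$

The same bounds hold for $\bar u$. Since $|\mathbb Eu|\le\|u\|_+$, we have $\|h_\varphi\|_+\le\max(\|u\|_+,\|\bar u\|_+)$. Lemma 1 proves part 1.

Under the hypothesis of part 2, $\|u-\mathbb Eu\|_-\ge\frac12\|u\|_-$ for large $n$. Choose $\psi$ and a normalized Hermitian $L$ that nearly attain this seminorm, and let $a={\rm Tr}\,L\Delta_{u-\mathbb Eu}(\psi)$. Then $\|h_\varphi\|_-\ge\frac12|{\rm Re}(e^{-i\varphi}a)|$. This is at least $\frac12e^{-\epsilon n/4}|a|$ outside a fraction $e^{-\epsilon n/4}$ of the phases. Equation (S8) proves part 2. ∎

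### B. Quadratic statistics

For one mode with $\beta\sim g_\lambda$,

$$\mathbb E\,D(\sqrt2\beta)=\frac1{1+\lambda}\Big(\frac{1-\lambda}{1+\lambda}\Big)^{\hat n}.$$

Equation (S7) therefore gives $\Gamma(\bigotimes_jg_{\lambda_j})\le\prod_j(1+\lambda_j)^{-1}$, and the vacuum attains this value, as in Ref. [8].

For invertible $Q$, Williamson's theorem maps the law of $QZ$ symplectically to $\bigotimes_jg_{\lambda_j}$. This proves Eq. (4). For singular $Q$, use $\Gamma(\mu*g_\eta)\to\Gamma(\mu)$ as $\eta\to0$. This limit holds because convolution cannot increase $\Gamma$, while $\Gamma$ is lower semicontinuous under weak convergence.

### C. Proof of Theorem 4

The Hessian of $f$ is banded with bounded entries, so $f$ is $K$-smooth with $K$ independent of $n$. We take $n\ge8d$.

*The assisted scheme.* For almost all values of the other variables, $z_j\mapsto f(z)$ is nonconstant and real analytic. Its value at a Gaussian $z_j$ thus has a density. By the Riemann–Lebesgue lemma and dominated convergence, $\mathbb E\,|\mathbb E_{z_j}u^k|\to0$ as $t\to\infty$, for $k=1,2$.

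Integrating first over $\lfloor n/2d\rfloor$ sites with disjoint neighborhoods shows that $\mathbb Eu$ and $\mathbb Eu^2$ are exponentially small in $n$ for large fixed $t$. Hence $\mathbb Eh_\varphi^2\to1/8$ and $|\mathbb E[h_\varphi\bar u]|\to1/4$, uniformly in $\varphi$. Also, $\mathbb E|\nabla h_\varphi|^2=O(n)$. Theorem 1 gives the first assertion.

Call the change in $\gamma=\frac12\nabla f$ caused by changing one variable $z_j$ an *increment*. An increment is supported on, and depends only on, the $2d-1$ sites nearest $j$. Every difference between two values of $\gamma$ is a sum of increments. Thus $f$ has the form in case 1 exactly when ${\rm Im}(\delta^\dagger\delta')=0$ for all increments $\delta,\delta'$. This condition does not depend on $n$.

*The commuting case.* Write $\bar u(\alpha)=e^{\alpha^\dagger\gamma_0-\gamma_0^\dagger\alpha}\,U(x(\alpha))$, where $|U|=1$ and $x$ lists commuting quadratures. Let $A$ be squeezed in these quadratures, and put $B=D(\gamma_0)^\dagger A$ and $O=U(\hat x)D(\gamma_0)$. As the squeezing increases,

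$$\langle A|D(\alpha)^\dagger OD(\alpha)|B\rangle\to\bar u(\alpha).$$

Apply Eq. (S6), with $\sigma$ the sum of the two background outputs. Since $O$ is unitary, we obtain $\|h_\varphi\|_-\ge|\mathbb E[h_\varphi\bar u]|/8$. Equation (S8) gives $N_{\rm EF}=O(\theta^{-2})$.

*The noncommuting case.* Two increments with nonzero symplectic product have overlapping supports. They therefore involve only a window of $4d$ consecutive sites. Choose $\lfloor n/6d\rfloor$ disjoint blocks, each consisting of a translate of this window with $d$ buffer sites on either side.

Condition on all variables outside the windows. Then $\gamma$ is a constant plus a sum of independent terms $\gamma_b$, where $\gamma_b$ is the change caused by switching on the variables of window $b$ from zero. Each term is supported on its own block and depends only on that block. Convexity, translation invariance, and Eq. (S7) give

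$$\Gamma(\mu_f)\le(\mathbb E\,c_b)^{\lfloor n/6d\rfloor},\qquad c_b=\big\|\mathbb E_{\rm window}\,D(\sqrt2\gamma_b)\big\|,$$

where the outer expectation is over the buffer variables.

We claim that $c_b<1$ for every value of the buffer. Suppose instead that $c_b=1$, and write $U(z)=D(\sqrt2\gamma_b(z))$. There are then unit vectors $A_j,B_j$ with $\mathbb E\|U(z)A_j-B_j\|^2\to0$. Along a subsequence, this convergence holds for almost every $z$.

For almost every quadruple $z^1,\dots,z^4$, both $U(z^2)^\dagger U(z^1)$ and $U(z^4)^\dagger U(z^3)$ therefore asymptotically fix $A_j$. Their group commutator is a scalar, which must equal one. Hence

$$4\,{\rm Im}\big[(\gamma_b(z^1)-\gamma_b(z^2))^\dagger(\gamma_b(z^3)-\gamma_b(z^4))\big]\in2\pi\mathbb Z .$$

The left side is continuous on a connected space and vanishes when $z^1=z^2$. It must vanish identically, which contradicts the choice of window.

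Thus $\mathbb Ec_b<1$, and $H(\mu_f)\ge2cn$ for large $n$ and some $c>0$ depending only on $f_0$. Part 1 of Theorem 3 with $\epsilon=c$ completes the proof. ∎
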